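# A tight average-case lower bound for primal-dual path-following methods in the sign-invariant model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-step path-following reduces the duality gap of a convex quadratic program from $n$ to $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ iterations. We show that this order remains tight when the directions of the inequalities are chosen at random. We give an explicit strictly convex quadratic program, and an explicit linear program, for which almost all admissible choices of directions force $\Omega(\sqrt n\log(n/\varepsilon))$ iterations. The bound holds for feasible methods started near the central path, when $2\le\log(n/\varepsilon)\le\sqrt n/\log^3 n$. It covers Darvay's square-root direction with adaptive targets, adaptive damping and no neighbourhood restriction. It also covers the classical direction in the wide neighbourhood, and all methods whose products $x_iz_i$, within and between consecutive iterates, are at most a fixed multiple of the current average. In the last two cases the gap is assumed never to exceed twice its initial value.

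**Mathematical subject classification:** 90C20, 90C51, 90C60.

**Key words:** convex quadratic programming, interior point methods, average-case complexity, sign-invariant model, lower bounds.

## 1 Introduction

We study the convex quadratic program

$$\operatorname*{minimize}_x\ \Big[c^Tx+\tfrac12x^TQx\Big],\quad\text{s.t. } Ax=b,\ \ s_ix_i\ge0\ \ (i=1,\dots,n),\tag{1}$$

together with its dual

$$\operatorname*{maximize}_{x,y,z}\ \Big[b^Ty-\tfrac12x^TQx\Big],\quad\text{s.t. } A^Ty+z-Qx=c,\ \ s_iz_i\ge0\ \ (i=1,\dots,n).\tag{2}$$

The vector $s\in\{-1,1\}^n$ fixes the directions of the inequalities. Multiplying $x_i$ and $z_i$ by $s_i$ gives the standard form.

Achache [1], extending an idea of Darvay [6], applied Newton's method to the square root of the centering equations. From a well-centered point with gap $n$, his algorithm reaches gap $\varepsilon$ within $\lceil2\sqrt n\log(n/\varepsilon)\rceil$ iterations. Adaptive methods are much faster in practice, so it is natural to ask whether the factor $\sqrt n$ disappears on average.

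For pivoting methods, the corresponding question was answered in the *sign-invariant model*, where the data are fixed and $s$ is random. Suitable pivoting rules then need a quadratic number of steps on average, for all nondegenerate data (Adler and Megiddo [2], Todd [13]).

There are reasons to expect a gain for interior point methods too. Dedieu, Malajovich and Shub [7] proved that, in the same model, the average total curvature of the central path of a linear program is at most linear in the dimension. Mizuno, Todd and Ye [11] gave a heuristic probabilistic argument that replaces $\sqrt n$ by $n^{1/4}$ for their predictor-corrector method, and by $\log n$ in the wide neighbourhood. Rigorous analyses such as [4] retain a power of $n$.

The lower bounds that we know concern the worst case. Todd and Ye [14] proved that long-step methods can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes [8] give exponents arbitrarily close to $1/2$ for a predictor-corrector method [12]. Exponential bounds hold at extremely high accuracy [3]. In all these constructions the directions of the inequalities are chosen along with the data.

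We construct data for which almost every admissible $s$ is hard. The resulting bound $\Omega(\sqrt n\log(n/\varepsilon))$ matches [1] up to a constant factor. We prove it for two classes of feasible methods, defined in Section 4.1:

- methods with bounded complementarity products, for $2\le\log(n/\varepsilon)\le\kappa\sqrt n$ with a constant $\kappa>0$;
- damped Newton methods for the transformations $\varphi(t)=t^\nu$, $\nu\ge1/2$, for $2\le\log(n/\varepsilon)\le\sqrt n/\log^3n$.

In the second class the iterates must stay in a wide neighbourhood if $\nu>1/2$. For the square root no neighbourhood is needed, because of a componentwise inequality underlying the analysis in [1].

The construction identifies a primal-dual pair with a factorization of a polynomial. Its roots depend only on the products $x_iz_i$, and the signs merely assign each root to the primal or to the dual factor. All sign vectors can therefore be analyzed together. Three ingredients are borrowed: cyclic hyperplane arrangements (see [9] for their use in a related question), the secular equation [10], and the idea from [8] that many slack constraints can push the central path.

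Section 2 states the model. Section 3 constructs the programs. Section 4 describes the algorithms and proves the lower bounds, and Section 5 concludes.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For integers $i,j$, the interval $[i,j]$ consists of integers and is empty if $i>j$.

## 2 The statement of the problem

The matrix $Q$ is symmetric positive semidefinite, and $A$ has full row rank or is absent. We use the following terms.

• **Feasible pair.** This is a pair $(x,z)$ satisfying the constraints of (1) and (2), for some $y$, with all inequalities strict. Its gap is $G=x^Tz$, and we put $\mu=G/n$.

• **Admissible signs.** A vector $s$ is admissible if a feasible pair exists. Averages are taken uniformly over admissible $s$.

• **Run.** This is a sequence of feasible pairs $(x^k,z^k)$, $0\le k\le K$, with $G_0=n$, with $\varepsilon<G_k\le2n$ for $k<K$, and with $G_K\le\varepsilon$. Its length is $K$. We write $L=\log(n/\varepsilon)$.

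Two feasible pairs satisfy $(x'-x)^T(z'-z)=(x'-x)^TQ(x'-x)\ge0$. Equivalently,

$$\sum_i(x_i'z_i+x_iz_i')\le G+G'.\tag{3}$$

Every product on the left is positive.

Given a target $\sigma>0$, the transformed centering equations are $\varphi(x_iz_i/\sigma)=\varphi(1)$. Their Newton direction satisfies $A\Delta x=0$, $A^T\Delta y+\Delta z-Q\Delta x=0$ and

$$z_i\Delta x_i+x_i\Delta z_i=\sigma\,\frac{\varphi(1)-\varphi(x_iz_i/\sigma)}{\varphi'(x_iz_i/\sigma)}.\tag{4}$$

For $\varphi(t)=t^\nu$ and $w_i=x_iz_i$, this becomes

$$z_i\Delta x_i+x_i\Delta z_i=\frac{w_i}{\nu}\Big(\big(\sigma/w_i\big)^\nu-1\Big).\tag{5}$$

The classical direction has $\nu=1$, and the direction of [1, 6] has $\nu=1/2$. We also allow $\sigma=0$ in (5), which gives affine scaling.

## 3 A new family of hard programs

Put

$$\theta=\frac1{\lceil\sqrt n\,\rceil},\qquad t_i=2n(1+\theta)^{i-n}\quad(1\le i\le n+1),\qquad P(t)=\prod_{i=1}^n(t-t_i).$$

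For $x,z\in\mathbb R^n$, let $p$ and $r$ be the polynomials of degree less than $n$ with

$$p(t_i)=x_i,\qquad r(t_i)=-z_iP'(t_i)\qquad(1\le i\le n).$$

Write $p(t)=\sum_{k=0}^{n-1}a_k(x)t^k$ and $\beta_k(z)=\sum_iz_it_i^k$. With the Vandermonde matrix $V=(t_i^k)$, we have $x=Va$ and $\beta=V^Tz$.

For $1\le d\le n-1$, consider the linear program

$$\text{minimize }-a_{d-1}(x),\quad\text{s.t. } a_d(x)=1,\ \ a_k(x)=0\ (k>d),\ \ s_ix_i\ge0.\tag{LP$_d$}$$

Its dual equations are $\beta_{d-1}=-1$ and $\beta_k=0$ for $k<d-1$.

With $M=2^{n^2}$, consider also the quadratic program

$$\text{minimize } f(x)=\frac M2\sum_{k=0}^{n-1}\big(M^ka_k(x)-1\big)^2,\quad\text{s.t. } s_ix_i\ge0.\tag{QP}$$

Its Hessian is positive definite. Hence every $s$ is admissible for (QP): minimizing $f(x)-\sum_i\log(s_ix_i)$ gives a feasible pair. Both programs have rational data of bit length polynomial in $n$.

Set $s_{n+1}=1$ and

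$$S=\{j\in[1,n]:s_j\ne s_{j+1}\}.$$

The map $s\mapsto S$ is a bijection onto the subsets of $[1,n]$. Let $I_j=(t_j,t_{j+1})$ for $j<n$, and let $I_n=(t_n,\infty)$.

Our first lemma describes all feasible pairs of the linear program.

**Lemma 3.1.** *A vector $s$ is admissible for (LP$_d$) if and only if $|S|=d$. Its feasible pairs then correspond to arbitrary choices of roots $\xi_j\in I_j$, $1\le j\le n$, through*

$$p(t)=\prod_{j\in S}(t-\xi_j),\qquad r(t)=\prod_{j\notin S}(t-\xi_j).$$

*Moreover, with $w_i=x_iz_i$,*

$$\sum_i\frac{w_i}{\xi_j-t_i}=1\quad(1\le j\le n),\qquad x^Tz=\sum_j(\xi_j-t_j).\tag{6}$$

**Proof.** The primal equations say that $p$ is monic of degree $d$. For large $t$,

$$\frac{r(t)}{P(t)}=-\sum_i\frac{z_i}{t-t_i}=-\sum_{k\ge0}\beta_kt^{-k-1}.$$

So the dual equations say that $r$ is monic of degree $n-d$.

The strict inequalities prescribe the sign $s_i$ for $p(t_i)$ and the sign $(-1)^{n+1-i}s_i$ for $r(t_i)$. Both polynomials are positive at $+\infty$. Hence $p$ changes sign on $I_j$ for $j\in S$, and $r$ does so for $j\notin S$. Comparing degrees gives $|S|=d$ and the stated factorizations. Conversely, these factorizations have the required degrees and signs.

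Finally, $pr$ is monic of degree $n$, so

$$\frac{p(t)r(t)}{P(t)}=1-\sum_i\frac{w_i}{t-t_i}.$$

Evaluating at $\xi_j$, and comparing the coefficients of $1/t$ at infinity, gives (6). $\square$

For $j<n$, call $\xi_j$ *low* if it is at most the midpoint $t_j(1+\theta/2)$ of $I_j$, and *high* otherwise. The next lemma restricts where low and high roots can occur.

**Lemma 3.2.** *Let a feasible pair of (LP$_d$) satisfy $w_i\le W$ for all $i$, and put $E=2W(2+\log n)/\theta$.*

*(a) If $\xi_j$ is low, then $\sum_{i\le j}w_i\le t_{j+1}+E$.*

*(b) If $\xi_j$ is high, then $\sum_{i\le j}w_i\ge t_j-E$.*

*(c) If $\xi_j$ is low and $\xi_{j+k}$ is high, with $k\ge1$, then*

$$t_{j+k}\,\frac{k\theta}{1+k\theta}\le W\Big(k+\frac{3(2+\log k)}\theta\Big).$$

**Proof.** Bernoulli's inequality gives

$$\begin{aligned}
\frac{\xi_j}{t_i-\xi_j}&\le\frac2{\theta(i-j-\frac12)}&&\text{if $\xi_j$ is low and } i>j,\\
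\frac{t_i}{\xi_j-t_i}&\le\frac1{\theta(j-i+\frac12)}&&\text{if $\xi_j$ is high and } i\le j.
\end{aligned}\tag{7}$$

We also use $\sum_{l=1}^k(l-\frac12)^{-1}\le2+\log k$. By (6), every root $\xi$ satisfies

$$\xi=\sum_iw_i\frac{\xi}{\xi-t_i}=\sum_iw_i\Big(1+\frac{t_i}{\xi-t_i}\Big).\tag{8}$$

For (a), the terms of (8) with $i\le j$ are at least $w_i$, and the others sum to at least $-E$ by (7). For (b), discard the terms with $i>j$, which are negative, and apply (7) to the others.

For (c), subtract (8) at $\xi_j$ from (8) at $\xi_{j+k}$. The function $u\mapsto u/(u-t_i)$ decreases on each side of $t_i$, so the terms with $i\notin[j+1,j+k]$ are negative. Therefore

$$\xi_{j+k}-\xi_j\le W\sum_{i=j+1}^{j+k}\Big(1+\frac{t_i}{\xi_{j+k}-t_i}+\frac{\xi_j}{t_i-\xi_j}\Big)\le W\Big(k+\frac{3(2+\log k)}\theta\Big).$$

The left side is at least $t_{j+k}-t_j\ge t_{j+k}k\theta/(1+k\theta)$. $\square$

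We now show that, in the orthant given by $s$, the quadratic program imitates the linear program with $d=|S|$.

**Lemma 3.3.** *Let $n$ be sufficiently large and $1\le d=|S|\le n-1$. To each feasible pair $(x,z)$ of (QP) with gap at most $2n$, one can assign a feasible pair $(\hat x,\hat z)$ of (LP$_d$) so that any two such pairs, equal or not, satisfy*

$$|\hat x_i\hat z_i'-x_iz_i'|\le e^{-n}\qquad(1\le i\le n).\tag{9}$$

**Proof.** Replace $(x,z)$ by $(M^dx,M^{-d}z)$. This changes none of the products. The equation $z=\nabla f(x)$ becomes

$$\beta_k=M^{2(k-d)+1}a_k-M^{k-d+1}\quad(k<d),\qquad a_k=M^{2(d-k)-1}\beta_k+M^{d-k}\quad(k\ge d).\tag{10}$$

The coefficients in (10) differ by at most $1/M$ from those in the primal and dual equations of (LP$_d$). Both systems have the free parameters $a_0,\dots,a_{d-1},\beta_d,\dots,\beta_{n-1}$. Call a solution of one system and a solution of the other *partners* if these parameters agree.

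Below, $R$ denotes a bound of the form $\exp(O(n^{3/2}))$, which may increase from line to line. The nodes $t_1,\dots,t_n$ are at most $2n$ and at least $e^{-\sqrt n}$ apart. Lagrange's formula thus gives $\|V\|,\|V^{-1}\|\le R$. Hence a solution $u=(x,z)$ of either system lies within $R(1+\|u\|)/M$ of its partner.

Let $u^\circ$ be the feasible pair of (LP$_d$) with $\xi_j=t_j(1+\theta/2)$ for all $j$. By Lemma 3.1, its coordinates have absolute values between $1/R$ and $R$. Its partner $(\tilde x,\tilde z)$ therefore has the same signs and satisfies similar bounds. For any rescaled feasible pair $u=(x,z)$ of (QP) with gap at most $2n$, inequality (3) gives

$$\sum_i\big(|x_i||\tilde z_i|+|\tilde x_i||z_i|\big)\le2n+\tilde x^T\tilde z.$$

Thus $\|u\|\le R$, and the partner $u^*$ of $u$ lies within $R/M$ of $u$. Define

$$(\hat x,\hat z)=(1-M^{-1/2})u^*+M^{-1/2}u^\circ.$$

This pair solves the equations of (LP$_d$). It has the prescribed strict signs because $M^{-1/2}/R>R/M$. It lies within $RM^{-1/2}$ of $u$, which implies (9) for large $n$. $\square$

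Call $j\in[1,n-1]$ a *switch* if exactly one of $j,j+1$ belongs to $S$. Put $\lambda=\lceil40\log n\rceil$. Call $s$ *balanced* if every $\lambda$ consecutive indices in $[1,n-1]$ include at least $\lambda/4$ switches. For $n>\lambda$, this implies $1\le|S|\le n-1$. The next lemma is our only use of randomness.

**Lemma 3.4.** *For (QP) and for (LP$_{\lfloor n/2\rfloor}$), at most a fraction $n^{-2}$ of the admissible sign vectors are unbalanced.*

**Proof.** If $S$ is uniform, the switch indicators are independent fair bits. By Hoeffding's inequality, a given interval fails with probability at most $e^{-\lambda/8}\le n^{-5}$. So some interval fails with probability at most $n^{-4}$. For the linear program we condition on $|S|=\lfloor n/2\rfloor$, an event of probability at least $1/(n+1)$. $\square$

## 4 Description of the algorithms and their complexity analysis

### 4.1 The algorithms

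The first class places no restriction on how directions are computed. For $\Gamma\ge1$, a run is *$\Gamma$-bounded* if

$$\max\{x_i^kz_i^k,\ x_i^{k+1}z_i^k,\ x_i^kz_i^{k+1}\}\le\Gamma\mu_k\qquad(1\le i\le n,\ 0\le k<K).\tag{11}$$

This holds, with $\Gamma$ independent of $n$, in two common situations.

• **Transformed Newton steps.** Suppose the steps follow (4), with lengths $\alpha\le1$. Suppose also that the ratios $x_iz_i/\sigma$ stay in a fixed compact subinterval of $(0,\infty)$ on which $\varphi'$ is continuous and positive. Then (11) follows from the identity

$$x_i'z_i+x_iz_i'=2x_iz_i+\alpha(z_i\Delta x_i+x_i\Delta z_i).\tag{12}$$

• **Higher-order steps.** Suppose step $k$ follows a polynomial arc of degree at most $q$, on which $0<x_iz_i\le\Gamma'\mu_k$, with $q$ and $\Gamma'$ fixed. By compactness, polynomials of degree at most $q$ satisfy $\max|f_1|\max|f_2|\le C_q\max|f_1f_2|$ on $[0,1]$. Applying this to $x_i$ and $z_i$ gives (11).

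The second class consists of the following algorithms, with $\nu\ge1/2$.

> **Algorithm $N_\nu$**
>
> **begin**
>
> $\quad(x,z):=(x^0,z^0)$;
>
> $\quad$**while** $x^Tz>\varepsilon$ **do**
>
> $\qquad$choose a target $0\le\sigma\le x^Tz/n$;
>
> $\qquad$compute $(\Delta x,\Delta z)$ from (5);
>
> $\qquad$choose $0<\alpha\le1$ preserving strict feasibility;
>
> $\qquad(x,z):=(x,z)+\alpha(\Delta x,\Delta z)$;
>
> **end**

The choices of $\sigma$ and $\alpha$ may depend in any way on the data and on $s$.

### 4.2 Complexity analysis

Throughout this subsection, the problem is (QP) or (LP$_{\lfloor n/2\rfloor}$), and $s$ is admissible and balanced. For the linear program we set $(\hat x,\hat z)=(x,z)$, so (9) holds in both cases.

Fix $\Gamma\ge1$. We take $n$ sufficiently large in terms of $\Gamma$, and implied constants depend only on $\Gamma$. Put

$$j_0=n-\Big\lfloor\frac n{64\Gamma}\Big\rfloor,\qquad G_*=n\exp\Big(-\frac{\sqrt n}{100\Gamma}\Big).$$

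Then $t_{j_0}=o(G_*)$. For a feasible pair with gap at most $2n$, define its *front* $J$ as the least $j\in[j_0,n-1]$ for which the root $\xi_j$ of $(\hat x,\hat z)$ is low. Set $J=n$ if there is none.

The following lemma shows that the front tracks the gap.

**Lemma 4.1.** *We have $t_J\le3\max\{G,G_*\}$. If also $G\ge G_*$ and $x_iz_i\le\Gamma G/n$ for all $i$, then $t_J\ge0.9\,G$ and*

$$\frac{63}{64}G\le\sum_{i\le J}x_iz_i\le t_{J+1}+O\Big(\frac{G\log n}{\sqrt n}\Big).\tag{13}$$

**Proof.** The roots with indices in $[j_0,J-1]$ are high. By (6) and (9),

$$G+ne^{-n}\ge\sum_{j=j_0}^{J-1}\frac{t_{j+1}-t_j}2=\frac{t_J-t_{j_0}}2.$$

This proves the first assertion.

The left inequality in (13) follows from $n-J\le n/(64\Gamma)$. For $J<n$, the right inequality follows from (9) and Lemma 3.2(a), with $W=2\Gamma G/n$. For $J=n$, it follows from $G\le2n=t_n$. Together the two inequalities give $t_J\ge0.9\,G$. $\square$

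The central lemma says that one step moves the front past only a bounded number of switches.

**Lemma 4.2.** *There are constants $C,D$, depending only on $\Gamma$, with the following property. Let $(x,z)$ and $(x',z')$ be feasible pairs with gaps $G_*\le G\le2n$ and $G'\le2n$, and with fronts $J$ and $J'$. Suppose that*

$$\max\{x_iz_i,\ x_i'z_i,\ x_iz_i'\}\le\Gamma G/n\qquad(1\le i\le n).$$

*Then $[J',J-1]$ contains at most $D$ switches. Moreover, the numbers $g_i=x_i'z_i+x_iz_i'-2x_iz_i$ satisfy*

$$\sum_{i\le J}g_i\ge-\frac{C\log n}{\sqrt n}\,G.\tag{14}$$

**Proof.** Let $l$ be the largest switch with $l\le J-2$. Since $s$ is balanced, $l\ge J-\lambda-1$. As $\lambda\theta=o(1)$, Lemma 4.1 gives

$$t_l\ge G/2,\qquad t_{J+1}-t_l=O(G\log n/\sqrt n).\tag{15}$$

In particular $l\ge j_0$. So the roots $\xi_l$ and $\xi_{l+1}$ of $(\hat x,\hat z)$ are both high. Since $l$ is a switch, one belongs to the polynomial of $\hat x$ and the other to that of $\hat z$.

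The primal and dual constraints of a linear program are separate. Hence the *mixed pairs*

$$(\hat x',\hat z)\qquad\text{and}\qquad(\hat x,\hat z')$$

are feasible for (LP$_{|S|}$). Their products are at most $W=2\Gamma G/n$. Each of them has a high root with index $l$ or $l+1$.

By Lemma 3.2(b) and (9), both $\sum_{i\le J}x_i'z_i$ and $\sum_{i\le J}x_iz_i'$ are at least $t_l-O(G\log n/\sqrt n)$. Combining this with (13) and (15) proves (14).

If $J'\ge l$, the only possible switches in $[J',J-1]$ are $l$ and $J-1$. Suppose that $J'<l$. The root of $(\hat x',\hat z')$ with index $J'$ is low, and it belongs to one of the mixed pairs. That pair also has a high root with index $J'+k\in\{l,l+1\}$, where $1\le k\le n/(64\Gamma)$. Lemma 3.2(c) and (15) yield

$$\frac12\cdot\frac{k\theta}{1+k\theta}\le\frac{2\Gamma}n\Big(k+\frac{3(2+\log k)}\theta\Big).$$

If $k\theta\ge1$, this gives $1/4\le1/32+o(1)$, which is false. So $k\theta<1$, and

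$$\frac{k\theta}4\le\frac{8\Gamma(2+\log k)}{n\theta}.$$

Since $n\theta^2\ge1/2$, we obtain $k\le64\Gamma(2+\log k)$. Thus $k$ is bounded in terms of $\Gamma$. Every switch in $[J',J-1]$ lies in $[J',l]$ or equals $J-1$, so there are at most $k+2$ of them. $\square$

We can now prove the lower bound for the first class.

**Theorem 4.3.** *For every $\Gamma\ge1$ there are $\kappa>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, and let $s$ be admissible and balanced for (QP) or (LP$_{\lfloor n/2\rfloor}$). If $2\le\log(n/\varepsilon)\le\sqrt n/(100\Gamma)$, then every $\Gamma$-bounded run has length*

$$K\ge\kappa\sqrt n\,\log\frac n\varepsilon.$$

**Proof.** We have $\varepsilon\ge G_*$. Let $J_k$ be the front of the $k$th pair. Lemma 4.1 gives $t_{J_0}\ge0.9\,n$ and $t_{J_K}\le3\varepsilon$. Hence

$$J_0-J_K\ge\frac{L-\log(10/3)}{\log(1+\theta)}\ge\frac{\sqrt n\,L}3.$$

Cutting $[J_K,J_0-1]$ into blocks of length $\lambda$ shows that it contains at least $\sqrt n\,L/24$ switches. It is covered by the $K$ intervals $[J_{k+1},J_k-1]$, each of which contains at most $D$ switches by Lemma 4.2. Therefore $K\ge\sqrt n\,L/(24D)$. $\square$

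For Algorithm $N_\nu$, we show that every short run is automatically $\Gamma$-bounded.

**Theorem 4.4.** *For every $\nu\ge1/2$, $\Gamma_0\ge1$ and $0<\gamma\le1$ there are $\kappa>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, let $s$ be as in Theorem 4.3, and let $2\le\log(n/\varepsilon)\le\sqrt n/\log^3n$. Consider a run of Algorithm $N_\nu$ with $x_i^0z_i^0\le\Gamma_0$ for all $i$. If $\nu>1/2$, assume also that $x_i^kz_i^k\ge\gamma\mu_k$ for all $i$ and all $k<K$. Then*

$$K\ge\kappa\sqrt n\,\log\frac n\varepsilon.$$

**Proof.** Put $B=\max\{\Gamma_0,\gamma^{1-2\nu}\}$ and $\Gamma=8B$. Let $\delta=C\log n/\sqrt n$, with $C$ from Lemma 4.2. We may assume $K\le\sqrt n\,L$, so that $(1+8\delta^2)^K\le2$ for large $n$. We prove by induction that

$$\max_i x_i^kz_i^k\le2B(1+8\delta^2)^k\mu_k,\tag{16}$$

and along the way that each step satisfies (11). Theorem 4.3 then gives the result.

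Inequality (16) holds for $k=0$. Assume it for a pair $(x,z)$ of the run, and let $(x',z')$ be the next pair. Write $w_i=x_iz_i$ and $U=\max_iw_i$, so that $\sigma\le\mu\le U\le4B\mu$. With $\tau=\alpha/(2\nu)\le1$, equations (5) and (12) give

$$x_i'z_i+x_iz_i'=2\sqrt{w_i}\;h(\sqrt{w_i}),\qquad h(v)=(1-\tau)v+\tau\sigma^\nu v^{1-2\nu}.\tag{17}$$

By the arithmetic-geometric mean inequality,

$$x_i'z_i'\le h(\sqrt{w_i})^2.\tag{18}$$

Put $\eta=2\tau(1-(\sigma/U)^\nu)$, so that $0\le\eta\le2$. Then

$$h(\sqrt U)=(1-\eta/2)\sqrt U,\qquad g_i\ge-\eta w_i.$$

If $\nu=1/2$, the function $h$ is nondecreasing. If $\nu>1/2$, it is convex, we have $\gamma\mu\le w_i\le U$, and $h(\sqrt{\gamma\mu})^2\le B\mu$. In both cases,

$$h(\sqrt{w_i})^2\le\max\{(1-\eta/2)^2U,\ B\mu\}.\tag{19}$$

By (17) and (19), the mixed products are at most $8B\mu$. So this step satisfies (11), and Lemma 4.2 applies.

Inequality (3) gives $G'\ge G+\sum_ig_i$. Using (14), (13) and $g_i\ge-2w_i$, we obtain

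$$G'\ge(1-\delta-1/32)\,G\ge G/2.\tag{20}$$

Next, let $H=G^{-1}\sum_i(g_i+\eta w_i)$. All its summands are nonnegative, and $G'/G\ge1-\eta+H$. We claim that

$$(1-\eta/2)^2\le(1+8\delta^2)\,G'/G.\tag{21}$$

This is immediate if $H\ge\eta^2/4$. Otherwise $H<\eta/2$, and (13) and (14) give

$$-\delta\le\frac1G\sum_{i\le J}g_i\le H-\frac{63}{64}\eta\le-\frac\eta4.$$

Thus $\eta\le4\delta\le1/2$. Since $G'/G\ge1-\eta$, the claim follows from

$$\frac{(1-\eta/2)^2}{1-\eta}=1+\frac{\eta^2}{4(1-\eta)}\le1+8\delta^2.$$

Combining (18)–(21), we find

$$\frac{\max_ix_i'z_i'}{\mu'}\le\max\Big\{(1+8\delta^2)\frac U\mu,\ 2B\Big\}.$$

This completes the induction. $\square$

**Remark 4.5.** For $\nu=1/2$, inequality (18) reads $\sqrt{x_i'z_i'}\le(1-\alpha)\sqrt{x_iz_i}+\alpha\sqrt\sigma$. Its full-step case follows from identity (14) of [1]. It prevents a very small product from becoming very large in one step, which is why no neighbourhood is needed. By the triangle inequality it also gives $G'\le G$, so the condition $G_k\le2n$ holds automatically for this direction.

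Lemma 3.4 now gives the average-case statement.

**Corollary 4.6.** *Consider a method whose runs satisfy the hypotheses of Theorem 4.3 or Theorem 4.4, with fixed parameters and with $n$ and $\varepsilon$ in the corresponding range. Its average number of iterations is at least*

$$(1-n^{-2})\,\kappa\sqrt n\,\log\frac n\varepsilon.$$

*This holds both over all $2^n$ sign vectors for (QP) and over the admissible sign vectors for (LP$_{\lfloor n/2\rfloor}$).*

The short-step algorithm of [1], started at the central point with $\mu=1$, is an instance of $N_{1/2}$. By [1, Theorem 4.6] it takes at most $\lceil2\sqrt n\log(n/\varepsilon)\rceil$ iterations for every admissible $s$. The order in Corollary 4.6 is therefore exact.

## 5 Conclusion

For the methods and accuracies considered here, the sign-invariant average complexity on the worst data is $\Theta(\sqrt n\log(n/\varepsilon))$, the same as the worst-case complexity. No adaptive choice of targets and damping improves this order for the square-root direction. Sign invariance alone therefore cannot justify the estimates anticipated in [11], although it does yield good average bounds for pivoting methods and for total curvature.

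Our programs are badly conditioned, so the results do not address Gaussian data or smoothed analysis [5]. They also do not cover infeasible-start methods, or methods that deliberately make some products $x_iz_i$ much larger than their average. We leave open whether such reweighting can remove the factor $\sqrt n$ under random signs for all data.
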